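\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\S}{{\bf S}}
\newcommand{\F}{{\bf F}}
\newcommand{\A}{{\bf A}}
\newcommand{\G}{{\bf G}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

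\title{How Many Sign Patterns Are Needed\\ to Sample a Union of Subspaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank of mixers driven by $\pm1$ patterns can acquire sparse wideband signals at a low rate. Its success depends on an $m\times M$ sign matrix being injective on each of $L$ subspaces of dimension $K$. Generic real matrices achieve this with $m=K$, but sign matrices may need more rows. This paper determines the cost of the restriction to signs. As $K\to\infty$, with $m\ge K$, $M\ge K^{4m/K}$ and $\log M=K^{o(1)}$, the largest $L$ for which every family of complex subspaces admits such a matrix satisfies
$\log_2L\sim\min\{K(m-K+1),\tfrac m2\log_2K\}$.
Random signs attain this limit. Below it, their stability is optimal for worst-case families, up to a power of $M$, among real ensembles with entries in $[-1,1]$ that do not depend on the family. For $K$-sparse vectors in any fixed orthonormal basis, with $K$ large and $K<M\le K^{3/2-\varepsilon}$, we show that $\lceil K+\log_2(M/K)+\frac12\rceil$ random patterns suffice. In the standard basis, no choice of signs saves more than two patterns.
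\end{abstract}

\section{Introduction}

Wideband receivers often observe a few narrow transmissions at unknown carriers. Mishali, Eldar and Tropp \cite{MET} proposed to sample such signals with $m$ parallel channels. Each channel multiplies the input by a periodic pattern of $M$ signs, and then applies a lowpass filter and a slow converter. Two-level waveforms keep the mixers simple, and the number of channels determines both the hardware cost and the sampling rate.

Two guarantees are offered in \cite{MET}. For $N$ transmissions and $K=4N$, the uniqueness theorem asks that every $K$ columns of the $m\times M$ sign matrix $\S$ be linearly independent, and random signs are said to meet this requirement. Stability is obtained from the restricted isometry property (RIP) of $\S\F$. It holds for any fixed unitary $\F$ once $m\ge CK\log(M/K)$ \cite{BDDW}. As we explain below, the first requirement cannot be met with $m=K$ unless $M<2K$. This raises the question of how close to $K$ channels one can get with signs, and with what stability.

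Previous work on unions of $L$ subspaces treats the two extremes. Almost every real matrix with $K$ rows is injective on each subspace, and $O(K+\log L)$ subgaussian rows give a near isometry \cite{LuDo,BD}. For discrete matrices between these extremes, the closest results concern the standard basis. Fukshansky, Needell and Sudakov \cite{FNS} bound the number of columns of bounded integer matrices when $m=K$. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} show that, for a fixed ratio $m/K>1$, random signs lose the independence of every $K$ columns at $M=K^{1+m/(2K)+o(1)}$. Their result spends a number of extra rows proportional to $K$.

For a single matrix of independent Bernoulli entries, Tikhomirov \cite{Tik} found the exponential rate of singularity. Later work treats the corank \cite{JSS,SW}, the sharp singularity asymptotics \cite{HSW} and the smallest singular value \cite{HSW,Gong}. Rectangular matrices were studied in \cite{RV}. Two features of our problem lie outside these results. The restriction of $\S$ to a general subspace has dependent complex entries. In addition, an error term $e^{-O(m)}$ does not survive a union bound over $\binom MK$ subspaces when $m\approx K$ and $M/K$ grows.

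In this paper, we bound the smallest singular value of $\S$ on arbitrary complex subspaces, with an error per subspace that is superexponentially small. The bound requires $K$ to be large and $\log M$ to be at most a small power of $K$. For $K<M\le K^{3/2-\varepsilon}$, it reduces the number of extra rows from a multiple of $K$ to $\lceil\log_2(M/K)+\frac12\rceil$, in any fixed orthonormal basis and with an explicit stability constant. We also construct families of subspaces that defeat every sign matrix. When $M\ge K^{4m/K}$ and $\log M=K^{o(1)}$, the two results match to first order in $\log L$.

The paper is organized as follows. Section~\ref{sec:back} formulates the problem and collects the tools. Section~\ref{sec:random} analyzes random signs and derives a parameter selection for the sampler. Section~\ref{sec:lower} proves the lower bounds.

\section{Formulation and Background}\label{sec:back}

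\subsection{Design Goals for the Sign Patterns}

The model of \cite{MET} consists of real finite-energy signals whose spectrum occupies at most $2N$ intervals of width at most $B$ in $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$. The mixing period and the sampling interval both equal $T=M/f_{\rm NYQ}$, where $M\le f_{\rm NYQ}/B$. For odd $M$, the spectra of the $m$ filter outputs obey
\begin{equation}\label{eq:mwc}
{\bf y}(f)=M^{-1/2}\,\S\F{\bf D}\,{\bf x}(f),\qquad |f|\le 1/(2T).
\end{equation}
Here ${\bf x}(f)$ lists the $M$ spectral slices of the input, and $\F$ is the unitary discrete Fourier transform (DFT) matrix with reordered columns. The matrix ${\bf D}$ is diagonal, with entries of modulus between $2/\pi$ and $1$. For the difference of two inputs, ${\bf x}(f)$ is $4N$-sparse for almost every $f$. Uniqueness therefore follows if $\S$ is injective on the span of every $K=4N$ columns of $\F$.

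More generally, let $\mV$ be a family of $L$ complex subspaces of $\bbC^M$, each of dimension $K$. We think of these subspaces as containing the differences of admissible signals. For an $m\times M$ matrix $\A$ with $m\ge K$, define
\[
d=m-K+1,\qquad \sigma(\A,\mV)=\min\{\|\A v\|: v\in V\in\mV,\ \|v\|=1\}.
\]
We seek a sign matrix with few rows for which $\sigma(\S,\mV)$ is positive, and as large as possible.

\subsection{Limitations of the Rank Condition}\label{sec:rank}

The following observation extends the two-row pigeonhole argument of \cite{FNS}.

\begin{proposition}\label{pr:pigeon}
Let $m\ge K\ge2$. The columns of any $m\times M$ sign matrix can be colored with $2^d$ colors so that any $K$ columns of one color are linearly dependent. Hence, if every $K$ columns are independent, then $M\le2^d(K-1)$, and so
\begin{equation}\label{eq:nec}
m>K+\log_2(M/K)-1 .
\end{equation}
\end{proposition}

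\textbf{Proof.} Color each column by its first $d+1$ entries, taken up to a common sign. The columns of one color lie in a space of dimension $1+(m-d-1)=K-1$. \eop

With $m=4N$, the condition on $\S$ in \cite[Theorem~1]{MET} thus forces $M\le8N-2$. The rate $m/T$ then exceeds half the Nyquist rate.

That condition also differs from the one that (\ref{eq:mwc}) calls for. For example, let $N=1$ and $M=6$, and let five sign rows span the zero-sum hyperplane. Every four columns of $\S$ are independent. However, all the patterns have mean zero, so a narrow band around the origin produces no output. The later paper \cite{ME} places the condition on $\S\F$.

For the DFT alone, $K$ channels can give uniqueness. If the $i$th pattern has a single $-1$, in position $i$, and $M>2$, then $\S\F$ is a Vandermonde matrix with rescaled columns. Our lower bounds therefore concern the condition on $\S$, and guarantees that hold for every basis or every family of subspaces. Our upper bounds cover both $\S$ and $\S\F$.

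\subsection{Concentration Functions}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change between appearances. We identify $\bbC$ with $\bbR^2$ and write $\ip\theta z=\re(\bar\theta z)$. For $v\in\bbC^M$, the real vector $\ip\theta v$ has entries $\ip\theta{v_j}$. If $s$ is uniform on $\{\pm1\}^M$ and $s\cdot v=\sum_js_jv_j$, we set
\[
\rho_r(v)=\sup_{z\in\bbC}\bbP(|s\cdot v-z|\le r),\qquad
\varphi_v(\theta)=\prod_j|\cos\pi\ip\theta{v_j}| .
\]

We use the transform $\hat g(\theta)=\int g(z)e^{{\rm i}\pi\ip\theta z}dz$, for which the inversion and Plancherel formulas carry a factor $1/4$. With $\sinc x=\sin(\pi x)/(\pi x)$, let
\[
\psi(z)=\tfrac1{16}\sinc^2(z_1/4)\sinc^2(z_2/4),\qquad
\hat\psi(\theta)=(1-2|\theta_1|)_+(1-2|\theta_2|)_+ .
\]
The function $\psi$ is a probability density that is bounded below on $|z|\le2$. Thus $\rho_2(v)$ is at most $C$ times the maximum of the convolution of $\psi$ with the law of $s\cdot v$. Inversion and rescaling give Esseen's inequality \cite{Esseen},
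\begin{equation}\label{eq:esseen}
\rho_{2r}(v)\le Cr^2\int_{|\theta|\le1/r}\varphi_v(\theta)\,d\theta .
\end{equation}
Inversion also shows that a function whose transform is bounded in modulus by $\hat\psi$ is $1$-Lipschitz.

Finally, we recall the geometric Brascamp--Lieb inequality \cite{Ball,Barthe}. Suppose that orthogonal projections $\Pi_j$ onto subspaces $E_j$ of a Euclidean space satisfy $\sum_j\kappa_j\Pi_j={\rm Id}$ with $\kappa_j>0$. Then
$\int\prod_jg_j(\Pi_ju)^{\kappa_j}du\le\prod_j(\int_{E_j}g_j)^{\kappa_j}$
for all integrable $g_j\ge0$. Given a $K$-dimensional subspace $V\subseteq\bbC^M$, let $p_j$ be the projection of the $j$th standard basis vector onto $V$. Taking $E_j=\bbC p_j$ and $\kappa_j=\|p_j\|^2$ yields, for measurable $w_j\ge0$,
\begin{equation}\label{eq:BL}
\int_Ve^{-K\sum_jw_j(u_j)}du\le\prod_{\kappa_j>0}\left(\frac1{\kappa_j}\int_\bbC e^{-Kw_j(z)/\kappa_j}dz\right)^{\kappa_j}.
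\end{equation}
Note that $\kappa_j\le1$ and $\sum_j\kappa_j=K$.

\section{Sampling with Random Signs}\label{sec:random}

\subsection{Description}

In this section, the entries of $\S$ are independent and uniform on $\{\pm1\}$.

\begin{theorem}[Stability]\label{th:main}
For every $\varepsilon\in(0,1/2)$ there is $K_0$ such that the following holds with $c=\varepsilon/15$. Let $K_0\le K\le m\le M\le\exp(K^c)$, and let $\mV$ be a fixed family of $L$ subspaces of $\bbC^M$ of dimension $K$. Then, for every $\delta\ge2^{-K+K^{1-c}}$,
\begin{equation}\label{eq:main}
\bbP\big(\sigma(\S,\mV)\le\delta\big)\le L\,(M^4\delta)^{d}+L\,K^{-(1/2-\varepsilon)m}+2^{-m+K^{1-c}} .
\end{equation}
\end{theorem}

The first term is the one expected of a Gaussian matrix. The second accounts for null vectors with arithmetic structure. The third accounts for very sparse null vectors, such as those created by equal columns, and it is not multiplied by $L$.

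To prove the theorem, we show that a vector which $\S$ nearly annihilates has a small concentration function. The division into compressible vectors, vectors close to a lattice, and the rest follows Rudelson and Vershynin \cite{RV}. We count exceptional vectors by drawing them at random, which is Tikhomirov's idea. Lemma~\ref{le:flat} is a version of his averaging argument \cite{Tik}. Two steps allow us to treat general subspaces. Lemma~\ref{le:trunc} removes the small values of $\varphi_v$ from (\ref{eq:esseen}), under a condition on only $K$ coordinates of $v$. Inequality (\ref{eq:BL}) then counts the vectors of $V$ near a lattice without losing a power of $M$ per dimension. The Brascamp--Lieb inequality was applied to small-ball estimates in \cite{RV15}.

We fix the parameters
\[
\gamma=\varepsilon/3,\quad \lambda=K^\gamma,\quad\eta=K^{-\gamma/4},\quad k=K^{1-\gamma},\quad k_1=\lfloor K^{1-\gamma/2}\rfloor,\quad Q=3M^{3/2}.
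\]
The assumptions of Theorem~\ref{th:main} are in force throughout the analysis. In particular, $c=\gamma/5$, $\log M\le K^{\gamma/5}$, and $K$ is large in terms of $\varepsilon$.

\subsection{Analysis}

We begin by showing that random averaging flattens a function at almost the best possible rate.

\begin{lemma}\label{le:flat}
Let $X_1,\dots,X_n$, with $n\le K$, be independent and uniform on a rectangle of area $P$. Let $g_0:\bbC\to[0,\infty)$ be $1$-Lipschitz with $\int g_0\le\mu\le1$, and put $g_i(z)=\frac12g_{i-1}(z+X_i)+\frac12g_{i-1}(z-X_i)$. Suppose that $H\ge2^{-K}$ and an integer $1\le\ell\le n$ satisfy $\|g_0\|_\infty(\frac{1+\eta}2)^{n-\ell}\le H$. Then
\[
\bbP(\|g_n\|_\infty>H)\le C^K\left(\frac{\mu}{\eta HP}\right)^{\ell}.
\]
\end{lemma}

\textbf{Proof.} Suppose that $g_n(z_n)>H$. Going backward, choose signs $s_i$ so that $z_{i-1}=z_i-s_iX_i$ satisfies $g_{i-1}(z_{i-1})\ge g_i(z_i)>H$. We have
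\[
g_i(z_i)=\tfrac12g_{i-1}(z_{i-1})+\tfrac12g_{i-1}(z_{i-1}+2s_iX_i).
\]
If $g_{i-1}(z_{i-1}+2s_iX_i)\le\eta H$, then $g_i(z_i)\le\frac{1+\eta}2g_{i-1}(z_{i-1})$. By the assumption on $g_0$, this occurs for fewer than $n-\ell$ indices.

Fix in advance a maximal $\eta H/2$-separated subset of $\{g_0>H\}$. The open discs of radius $\eta H/4$ about its points are disjoint, and $g_0\ge H/2$ on them. It therefore has at most $C\eta^{-2}H^{-3}\le C^K$ points. One of them, say $z$, is within $\eta H/2$ of $z_0$. Every $g_i$ is $1$-Lipschitz, so at least $\ell$ indices satisfy
\begin{equation}\label{eq:sibling}
g_{i-1}\Big(z+\sum_{j<i}s_jX_j+2s_iX_i\Big)>\eta H/2 .
\end{equation}
For fixed $z$ and fixed signs, the left side has expectation at most $\mu/(4P)$ given $X_1,\dots,X_{i-1}$. Hence (\ref{eq:sibling}) has conditional probability at most $\mu/(\eta HP)$. A union bound over $z$, the signs and the $\ell$ indices completes the proof. \eop

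\begin{lemma}\label{le:trunc}
Let $r>0$, and let $\mR\subset\bbC$ be a rectangle of area $Pr^2$, where $P\le2^{(1-6\eta)K}$. There is a set $\mX\subset\mR^K$ of relative volume at most $\exp(-K^{1+\gamma/3})$ with the following property. If $u\in\bbC^M$ and $u_I\in\mR^K\setminus\mX$ for some set $I$ of $K$ coordinates, then
\begin{equation}\label{eq:trunc}
\rho_{2r}(u)\le Cr^2\int_{|\theta|\le1/r,\ \varphi_u(\theta)>e^{-\lambda}}\varphi_u(\theta)\,d\theta+\frac CP .
\end{equation}
\end{lemma}

\textbf{Proof.} Rescale so that $r=1$, and draw $X$ uniformly from $\mR^K$. Put $\ell=\lceil\eta K\rceil$ and $\Lambda=e^{\eta\lambda/3}$. Split the indices into $I_1$ and $I_2$ with $|I_2|=2\ell$, and divide $I_1$ into at most $1/\eta$ blocks of size at most $\ell$. For an index set $E$, let $f_E$ be the convolution of $\psi$ with the law of $\sum_{i\in E}s_iX_i$ for given $X$, and write $\varphi_E=\varphi_{X_E}$.

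Let $E$ be $I_1$, or $I_1$ with one block removed. Then $|E|\ge K-3\ell$, and
$(\frac{1+\eta}2)^{K-4\ell}\le2^{-(1-6\eta)K}\le1/P$.
Apply Lemma~\ref{le:flat} with $g_0=\psi$ and $H=\Lambda/P$. Except with probability $C^K(\eta\Lambda)^{-\ell}$, all these sets $E$ satisfy
\begin{equation}\label{eq:L2}
\frac14\int\hat\psi\,\varphi_E^2=\bbE_s\,f_E\Big(\sum_{i\in E}s_iX_i\Big)\le\|f_E\|_\infty\le\frac\Lambda P .
\end{equation}

Fix such $X_{I_1}$ and let $\Xi=\{\theta:\varphi_{I_1}(\theta)\ge e^{-\lambda/3}\}$. At each point outside $\Xi$, some block contributes a factor less than $1/\Lambda$ to $\varphi_{I_1}$. Consequently (\ref{eq:L2}) gives
\begin{equation}\label{eq:Xi}
\frac14\int_\Xi\hat\psi\le\frac{e^{2\lambda/3}\Lambda}P\le\frac{e^\lambda}P,\qquad
\frac14\int_{\Xi^c}\hat\psi\,\varphi_{I_1}^2\le\frac1{\eta\Lambda P}.
\end{equation}
Write $f_{I_1}=f^\sharp+f^\flat$ by restricting its transform to $\Xi$ and to $\Xi^c$, respectively. Both parts are real and $1$-Lipschitz. By (\ref{eq:L2}) and (\ref{eq:Xi}), $f^\flat\le2e^\lambda/P$ and $\int(f^\flat)^2\le1/(\eta\Lambda P)$.

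The function $g_0=(f^\flat-1/P)_+$ is at most $P(f^\flat)^2$, so $\int g_0\le1/(\eta\Lambda)\le1$. Moreover, $2e^\lambda(\frac{1+\eta}2)^\ell\le1$. We may thus apply Lemma~\ref{le:flat} to $g_0$ and $X_{I_2}$ with $H=1/P$. Except with probability $C^K(\eta^2\Lambda)^{-\ell}$,
\begin{equation}\label{eq:flatpart}
\bbE_s\,f^\flat\Big(z-\sum_{i\in I_2}s_iX_i\Big)\le2/P\qquad\text{for all }z .
\end{equation}
Let $\mX$ be the union of the exceptional events. Its relative volume is as claimed, because $\ell\log\Lambda\ge K^{1+\gamma/2}/3$.

Now let $u_I=X\notin\mX$. The convolution of $\psi$ with the law of $s\cdot u$ is obtained by averaging shifts of $f^\sharp+f^\flat$ over all the signs outside $I_1$. By (\ref{eq:flatpart}), $f^\flat$ contributes at most $2/P$, whatever the coordinates outside $I$ are. By inversion, $f^\sharp$ contributes at most $\frac14\int_\Xi\hat\psi\varphi_u$. By (\ref{eq:Xi}), the points with $\varphi_u\le e^{-\lambda}$ account for at most $1/P$ of this quantity. \eop

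The next lemma handles the compressible vectors of all the subspaces at once.

\begin{lemma}\label{le:sparse}
Let $\mE$ be the event that $\|x\|\le Q(\|x_{J^c}\|+\|\S x\|)$ for all $x\in\bbR^M$ and all $J$ with $|J|\le k_1$. Then $\bbP(\mE^c)\le2^{-m+K^{1-c}}$.
\end{lemma}

\textbf{Proof.} A real unit vector $y$ has an entry of modulus at least $M^{-1/2}$. Conditioning on the other columns of $\S$ gives $\bbP(\|\S y\|<M^{-1/2})\le2^{-m}$. The $k_1$-sparse unit vectors have a $\frac12M^{-3/2}$-net of size at most $(5M^{5/2})^{k_1}\le2^{K^{1-c}}$. Since $\|\S\|\le M$, outside an event of the stated probability every $k_1$-sparse $y$ satisfies $\|y\|\le2\sqrt M\|\S y\|$. Taking $y=x_J$ gives $\|x_J\|\le2\sqrt M(\|\S x\|+M\|x_{J^c}\|)$, which implies $\mE$. \eop

We can now prove the central estimate.

\begin{lemma}\label{le:null}
There is an absolute constant $C_0$ with the following property. Fix a $K$-dimensional subspace $V$ and $2^{-K+K^{1-c}}\le\delta\le1$. The probability that $\mE$ holds and some unit $v\in V$ satisfies
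\[
\|\S v\|\le\delta,\qquad\rho_\delta(v)>C_0Q\delta
\]
is at most $K^{-(1/2-\varepsilon)m}$.
\end{lemma}

\textbf{Proof.} In an $M\times K$ basis matrix of $V$, choose a set $I$ of $K$ rows whose determinant has the largest modulus. By Cramer's rule, $u\mapsto u_I$ is a bijection from $V$ to $\bbC^K$, and
\begin{equation}\label{eq:info}
\|u\|_1\le M^2\|u_I\|_\infty,\qquad u\in V.
\end{equation}
Suppose that $\mE$ holds and that $v$ is as in the statement. We place $v$ in one of $C^K$ deterministic classes, and then bound the size of a net for each class.

\emph{Step 1: Removing dominant coordinates.} For an index set $J$, consider the positive definite form
\[
q_J(\theta)=\sum_{j\notin J}\ip\theta{v_j}^2+\delta^2|\theta|^2 .
\]
Since $\S$ is real, $\|\S\ip\theta v\|\le\delta|\theta|$. Thus $\mE$ gives, whenever $|J|\le k_1$,
\begin{equation}\label{eq:dom}
\|\ip\theta v\|^2\le2Q^2q_J(\theta).
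\end{equation}
In that case $q_\emptyset\le3Q^2q_J$, and so $\det q_\emptyset\le9Q^4\det q_J$.

Start from $J=\emptyset$. As long as $\ip\theta{v_j}^2>q_J(\theta)/k$ for some $\theta$ and some $j\notin J$, add $j$ to $J$. By the rank-one determinant formula, each addition multiplies $\det q_J$ by less than $1-1/k$. Since $k\log(9Q^4)<k_1$, the process stops with $|J|<k_1$. The final form $q=q_J$ satisfies (\ref{eq:dom}) and
\begin{equation}\label{eq:lev}
\ip\theta{v_j}^2\le q(\theta)/k\qquad\text{for all $\theta$ and all }j\notin J.
\end{equation}

Multiplying $v$ by a phase changes neither $\|\S v\|$ nor $\rho_r(v)$. We may therefore assume that $q(\theta)=a_0^2\theta_1^2+b_0^2\theta_2^2$ with $a_0\ge b_0\ge\delta$. Round $a_0,b_0$ up to the nearest elements $a,b$ of $\mD=\{\delta,2\delta,4\delta,\dots\}$. Then
\begin{equation}\label{eq:shape}
\|\re v_{J^c}\|\le a,\quad\|\im v_{J^c}\|\le b,\quad\|\re v\|\le\sqrt2Qa,\quad\|\im v\|\le\sqrt2Qb .
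\end{equation}
Since $\|v\|=1$, we also have $1/(2Q)\le a\le3$.

\emph{Step 2: Choosing a scale.} For $r\in\mD$ and $u\in\bbC^M$, define
\[
b_r=\max(b,r),\qquad\tau(r)=\frac{r^2}{ab_r},\qquad\Delta_u(\theta)^2=\sum_{j\notin J}\dist(\ip\theta{u_j},\bbZ)^2 .
\]
The quantity $\tau(r)$ is the concentration that we expect in the absence of arithmetic structure. It satisfies $\tau(r)\le r/a$ and $2\tau(r)\le\tau(2r)\le4\tau(r)$. Let $r_0$ be the least $r\in\mD$ with $\tau(r)\ge\delta$. Then $\tau(r_0)\le\max(4\delta,\delta/a)\le2Q\delta$.

For $r\ge r_0$, the rectangle $\mR=[-2Qa,2Qa]\times[-2Qb_r,2Qb_r]$ has area $Pr^2$, where
\[
P=16Q^2/\tau(r)\le16Q^2/\delta\le2^{(1-6\eta)K}.
\]
Let $\mX$ be the set given by Lemma~\ref{le:trunc}, which depends only on $a,b,r$. Call $r\in\mD$ \emph{bad} if $r_0\le r\le2a/\sqrt k$ and at least one of the following holds:
\begin{itemize}
\item[(A)] some $\theta$ satisfies $|\theta|\le1/r$, $q(\theta)\ge k/4$ and $\Delta_v(\theta)^2\le2\lambda$;
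\item[(B)] no $u\in V$ satisfies both $\|u-v\|_1\le r$ and $u_I\in\mR^K\setminus\mX$.
\end{itemize}

We claim that $\rho_r(v)\le C\tau(r)$ for every $r\ge r_0$ in $\mD$ that is not bad. Let $\|u-v\|_1\le r$ and $|\theta|\le1/r$. Then $\Delta_v(\theta)\le\Delta_u(\theta)+1$. The inequality $|\cos\pi x|\le e^{-2\dist(x,\bbZ)^2}$ gives
\begin{equation}\label{eq:phi}
\varphi_u(\theta)\le\exp(2-\Delta_v(\theta)^2).
\end{equation}
If $q(\theta)\le k/4$, then (\ref{eq:lev}) yields $\Delta_v(\theta)^2=q(\theta)-\delta^2|\theta|^2\ge q(\theta)-1$. Hence
\begin{equation}\label{eq:center}
r^2\int_{|\theta|\le1/r,\ q(\theta)\le k/4}\varphi_u\le e^3r^2\int_{|\theta_2|\le1/r}e^{-q}\le C\tau(r).
\end{equation}
If $r>2a/\sqrt k$, then $q\le k/4$ on the whole disc $|\theta|\le1/r$, and the claim follows from (\ref{eq:esseen}) with $u=v$. Otherwise, both (A) and (B) fail. Take a vector $u$ supplied by the failure of (B). By (\ref{eq:phi}) and the failure of (A), the points with $q(\theta)\ge k/4$ are absent from the integral in (\ref{eq:trunc}). Thus (\ref{eq:center}) gives $\rho_r(v)\le\rho_{2r}(u)\le C\tau(r)$, as claimed.

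If $C_0$ is large enough, it follows that $r_0$ is bad. From now on, let $r$ be the largest bad scale, and write $\tau=\tau(r)$. The claim at scale $2r$ gives an absolute constant $C_1$ with
\begin{equation}\label{eq:rho}
\rho_r(v)\le C_1\tau,\qquad\text{where }\tau\le r/a\le2/\sqrt k .
\end{equation}
In case (A), we round $\theta$ to the nearest $\omega\in\bbZ^2$ and obtain
\begin{equation}\label{eq:omega}
|\omega|\le2/r,\qquad a^2\omega_1^2+b^2\omega_2^2\ge k/9,\qquad\Delta_v(\omega)\le2\sqrt\lambda .
\end{equation}

\emph{Step 3: Counting.} Fix $J,a,b,r$ in the ranges found above. A \emph{class} consists of all unit vectors of $V$ that satisfy (\ref{eq:shape}), (\ref{eq:rho}) and one specified further condition. That condition is either (B), or (\ref{eq:omega}) for a given $\omega$. The classes do not depend on $\S$. There are at most $2^K$ choices of $J$, at most $(K+3)^3$ of $(a,b,r)$, and at most $C4^K$ of $\omega$. The number of classes is thus at most $C^K$. We show that any $r$-separated subset $\mN$ of a class satisfies
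\begin{equation}\label{eq:net}
|\mN|\le\big(C\sqrt{\lambda/k}\,/\tau\big)^K .
\end{equation}

For a class of type (B), let $h=r/(2M^2)$, and consider the open polydiscs of radius $h$ about $v_I$ for $v\in\mN$. They are disjoint by (\ref{eq:info}), and they lie in $\mR^K$ by (\ref{eq:shape}). By (B) and (\ref{eq:info}), they lie in $\mX$. Comparing volumes gives
\[
|\mN|\le(CQ^2M^4/\tau)^K\exp(-K^{1+\gamma/3}),
\]
which implies (\ref{eq:net}) because $\log M\le K^{\gamma/5}$.

For a class defined by (\ref{eq:omega}), put $w(z)=z_1^2/a^2+z_2^2/b_r^2$ and
\[
w_j(z)=\begin{cases}w(z)+\dist(\ip\omega z,\bbZ)^2/\lambda,&j\notin J,\\ w(z)/Q^2,&j\in J.\end{cases}
\]
The open balls of radius $r/2$ in $V$ about the points of $\mN$ are disjoint. Each has volume $\pi^K(r/2)^{2K}/K!\ge(\pi r^2/(4K))^K$. By (\ref{eq:shape}) and (\ref{eq:omega}), we have $\sum_jw_j(u_j)\le25$ on these balls. Therefore
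\begin{equation}\label{eq:vol}
|\mN|\le(CK/r^2)^K\int_Ve^{-K\sum_jw_j(u_j)}du .
\end{equation}

We estimate the integral by (\ref{eq:BL}). For $j\in J$, the expression in parentheses in (\ref{eq:BL}) equals $\pi Q^2ab_r/K$. For $j\notin J$, it equals
\[
\frac{\pi ab_r}K\;\bbE\exp\Big(-\frac{K\dist(Z,\bbZ)^2}{\kappa_j\lambda}\Big),
\]
where $Z$ is a centered Gaussian with variance $\kappa_j(a^2\omega_1^2+b_r^2\omega_2^2)/(2K)\ge\kappa_jk/(18K)$. The density of $Z$ modulo $1$ is at most $1+C\sqrt{K/(\kappa_jk)}$. The expectation is thus at most
\[
\big(1+C\sqrt{K/(\kappa_jk)}\big)\sqrt{\pi\kappa_j\lambda/K}\le C\sqrt{\lambda/k}.
\]
Since $\sum_j\kappa_j=K$ and $\sum_{j\in J}\kappa_j\le k_1$, the integral in (\ref{eq:vol}) is at most
$(Cab_r\sqrt{\lambda/k}/K)^K(Q^2\sqrt k)^{k_1}$.
The last factor is at most $2^K$, and (\ref{eq:net}) follows.

\emph{Step 4: The union bound.} The real and imaginary parts of the vectors in $V$ lie in a real space of dimension at most $2K$. Take $1/4$-nets of the unit spheres of that space and of $\bbR^m$, and apply Hoeffding's inequality. This shows that the norm of $\S$ on $V$ is at most $\sqrt{\lambda m}$, except with probability $9^{m+2K}e^{-\lambda m/8}\le K^{-m}$.

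Fix a maximal $r$-separated subset of each class. If the norm bound holds and $v$ exists, then some $u$ in one of these subsets has $\|u-v\|\le r$, and so $\|\S u\|\le2r\sqrt{\lambda m}$. For fixed $u$, Markov's inequality gives
\[
\bbP\big(\|\S u\|\le2r\sqrt{\lambda m}\big)\le\Big(e\,\bbE e^{-|s\cdot u|^2/(4\lambda r^2)}\Big)^m\le(C\lambda\tau)^m .
\]
The second inequality follows by tiling the plane with squares of side $r$ and applying (\ref{eq:rho}) to $u$. Using (\ref{eq:net}), $m\ge K$ and $\tau\le2/\sqrt k$, the sum over all classes and all $u$ is at most
\[
(C\lambda^{3/2}/\sqrt k)^m=(CK^{2\gamma-1/2})^m .
\]
Since $\varepsilon=3\gamma$, the lemma follows. \eop

\textbf{Proof of Theorem~\ref{th:main}.} We may assume that $m\delta\le1$, since otherwise the bound exceeds one. Fix $V\in\mV$. For each set $\Gamma$ of $K-1$ rows, choose a unit vector $v_\Gamma\in V$ that they annihilate, as a function of these rows only.

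Suppose that $\|\S v\|\le\delta$ for some unit $v\in V$. We claim that $\|\S v_\Gamma\|\le m\delta$ for some $\Gamma$. Let $\Y$ be the $m\times K$ matrix of $\S$ in an orthonormal basis of $V$. If $\Y$ has rank less than $K$, choose $\Gamma$ to span its rows. Otherwise, let $\Y_0$ be a $K\times K$ submatrix whose determinant has the largest modulus. The entries of $\Y\Y_0^{-1}$ have modulus at most $1$. Since $\|\Y_0^{-1}\|\ge1/\delta$, some column $x$ of $\Y_0^{-1}$ has norm at least $1/(\delta\sqrt K)$. This column is annihilated by $K-1$ independent rows of $\Y$, so it represents a multiple of some $v_\Gamma$. The claim follows from $\|\Y x\|\le\sqrt m$.

Now condition on the rows in $\Gamma$. If $\rho_{m\delta}(v_\Gamma)\le C_0Qm\delta$, then the $d$ remaining rows give $\|\S v_\Gamma\|\le m\delta$ with probability at most $(C_0Qm\delta)^d$. There are at most $m^d$ sets $\Gamma$, and $C_0Qm^2\le M^4$. On the event $\mE$, vectors $v_\Gamma$ with larger concentration are covered by Lemma~\ref{le:null}, applied at $m\delta$. Summing over $V\in\mV$ and adding $\bbP(\mE^c)$ once gives (\ref{eq:main}). \eop

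\subsection{Parameter Selection for Sparse Signals}

We next specialize Theorem~\ref{th:main} to the subspaces that arise in (\ref{eq:mwc}), allowing any unitary matrix in place of the DFT.

\begin{theorem}[Number of channels]\label{th:sparse}
For every $\varepsilon\in(0,1/2)$ there are $c'>0$ and $K_0$ with the following property. Let $K_0\le K\le m\le M\le\exp(K^{c'})$, and fix an $M\times M$ unitary matrix $\F$. If
\begin{enumerate}
\item $m\ge K+\log_2(M/K)+1/2$, and
\item $m\ge(2+\varepsilon)K\log(eM/K)/\log K$,
\end{enumerate}
then, with probability at least $1-2^{-K/25}$, every $K$-sparse $x\in\bbC^M$ satisfies
\begin{equation}\label{eq:sparse}
\|\S\F x\|\ge\sigma_0\|x\|,\qquad\sigma_0=M^{-4}\Big(\frac K{3M}\Big)^{K/(m-K+1)} .
\end{equation}
The second condition holds automatically when $M\le K^{3/2-\varepsilon}$.
\end{theorem}

\textbf{Proof.} Apply Theorem~\ref{th:main} with $\varepsilon/8$ in place of $\varepsilon$, and let $c'$ be half of the resulting $c$. There are $L\le(eM/K)^K$ subspaces. Take $\delta=M^{-4}(K/(2.8M))^{K/d}\ge\sigma_0$. The first condition gives $d\ge\log_2(2.8M/K)+0.01$. Hence
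\[
\log_2(1/\delta)\le K-\frac K{C\log M}+4\log_2M\le K-K^{1-c},
\]
so $\delta$ is admissible. The first term of (\ref{eq:main}) is at most $(e/2.8)^K\le2^{-0.042K}$. The second condition gives $L\le K^{m/(2+\varepsilon)}$, so the second term is at most $K^{-\varepsilon m/20}$. For large $K$, the three terms sum to at most $2^{-K/25}$. The last assertion follows from $(2+\varepsilon)(1/2-\varepsilon)<1$. \eop

Suppose that $K$ is large and $K<M\le K^{3/2-\varepsilon}$. Taking $\F$ to be the identity and comparing with (\ref{eq:nec}), we see that
\begin{equation}\label{eq:choice}
m=\lceil K+\log_2(M/K)+1/2\rceil
\end{equation}
satisfies the rank condition of \cite{MET} with at most two more channels than the best sign matrix. Taking $\F$ to be the DFT shows that the same random patterns also give uniqueness for the analog system, with high probability.

The analog stability bound is explicit. Let $K=4N$, let $M\le f_{\rm NYQ}/B$ be odd, and assume (\ref{eq:sparse}) for the matrix $\F$ of (\ref{eq:mwc}). By Parseval's identity, any two inputs $x,x'$ in the model, with samples $y_i[n]$ and $y_i'[n]$, satisfy
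\[
T\sum_{i,n}|y_i[n]-y_i'[n]|^2\ge\frac{4\sigma_0^2}{\pi^2M}\int|x(t)-x'(t)|^2dt .
\]
When $M=f_{\rm NYQ}/B$, the choice (\ref{eq:choice}) exceeds the minimal rate $4NB$ by less than $(\log_2(M/K)+3/2)B$. At this rate, the guaranteed constant $\sigma_0$ is exponentially small in $K$. It becomes an inverse power of $M$ once $m-K$ is a fixed fraction of $K$.

\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{th:main} stops being useful when $L$ reaches about $2^{Kd}$ or $K^{m/2}$. We now show that, for sufficiently large $M$, both limits apply to all sign matrices, even those designed with knowledge of the subspaces.

\begin{theorem}[Failure of all sign matrices]\label{th:fail}
Let $m\ge K\ge64$ and $M\ge K^{4m/K}$. There is a family $\mV$ of at most
\[
\big\lceil8mM\min\{2^{Kd},(20K)^{m/2}\}\big\rceil
\]
coordinate subspaces of dimension $K$ such that $\sigma(\S,\mV)=0$ for every $m\times M$ sign matrix $\S$.
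\end{theorem}

\textbf{Proof.} Suppose that a random coordinate subspace contains a nonzero null vector of each fixed $\S$ with probability at least $p$. Then $\lceil mM/p\rceil$ independent copies all miss a given $\S$ with probability at most $e^{-mM}$. There are only $2^{mM}$ sign matrices, so some realization defeats all of them. It remains to find a suitable distribution.

Assume first that $2^{Kd}\le(20K)^{m/2}$. Then $2^d\le K^{m/K}$, and so $M\ge2^{d+1}K^2$. Choose $K$ distinct coordinates uniformly. In Proposition~\ref{pr:pigeon}, some color is used by at least $2^{-d}M$ columns. All the chosen columns have this color with probability at least
\[
(2^{-d}-K/M)^K\ge2^{-Kd}(1-2^dK^2/M)\ge2^{-Kd}/2 .
\]

In the remaining case, let $h=\lfloor K/2\rfloor$. Let $u$ and $u'$ be independent, each a sum of $h$ independent uniformly chosen standard basis vectors. Choose a $K$-dimensional coordinate subspace that contains $u-u'$. Each entry of $\S u\in\bbZ^m$ has variance at most $h$. Thus $\S u$ lies within $\sqrt{mK}$ of its mean with probability at least $1/2$. A comparison of volumes shows that this ball contains at most
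\[
\big(2\pi e(\sqrt K+1/2)^2\big)^{m/2}\le(20K)^{m/2}
\]
integer points. By the Cauchy--Schwarz inequality, $\bbP(\S u=\S u')\ge\frac14(20K)^{-m/2}$. On the other hand,
\[
\bbP(u=u')\le h!/M^h\le(K/M)^h\le K^{-m}\le\tfrac18(20K)^{-m/2}.
\]
Hence $u-u'$ is a nonzero null vector with probability at least $\frac18(20K)^{-m/2}$. \eop

The next result limits the stability of any real ensemble with bounded entries that is chosen without knowledge of the subspaces.

\begin{theorem}[Limit on stability]\label{th:stab}
Let $K\le m<M$ and $L\ge1$, and let $\A$ be a random real $m\times M$ matrix with any distribution on $[-1,1]^{m\times M}$. There is a fixed family $\mV$ of $L$ subspaces of dimension $K$ such that
\[
\bbP\big(\sigma(\A,\mV)\le8M^{3/2}L^{-1/d}\big)\ge1/2 .
\]
\end{theorem}

\textbf{Proof.} Put $t=4L^{-1/d}$. Since $\|\A\|\le M$, we may assume that $t\le1$. Fix $\A$, and let $\Pi$ be the orthogonal projection onto a real $m$-dimensional space containing its rows. Let $V$ be the complex span of the columns of a real standard Gaussian $M\times K$ matrix $\G$.

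The distance from the last column of $\Pi\G$ to the span of the other columns is distributed as the norm of a standard Gaussian vector in $\bbR^d$. With probability at least $(0.48t)^d$, it is at most $t\sqrt d$. In that event, there is a real vector $x$, determined by $\Pi\G$, with $x_K=1$ and $\|\Pi\G x\|\le t\sqrt d$. The matrix $\G-\Pi\G$ is independent of $\Pi\G$, and $m<M$. Hence $\|\G x\|\ge1/2$ with conditional probability at least $0.6$.

It follows that $\sigma(\A,\{V\})\le2Mt\sqrt d\le8M^{3/2}L^{-1/d}$ with probability at least $0.6(0.48t)^d\ge1/L$. Among $L$ independent subspaces, one has this property with probability at least $1-1/e$. Averaging over $\A$ and applying Fubini's theorem gives a fixed family. \eop

Combining the upper and lower bounds gives the threshold announced in the abstract.

\begin{corollary}[Threshold]\label{co:thr}
Let $K\to\infty$ with $K\le m\le M$ and $\log M=K^{o(1)}$, and put
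\[
\Phi=\min\{K(m-K+1),\ \tfrac m2\log_2K\}.
\]
\begin{enumerate}
\item Fix $\varepsilon\in(0,1)$. For any family $\mV$ of $L\le2^{(1-\varepsilon)\Phi}$ subspaces of dimension $K$, random signs give $\sigma(\S,\mV)\ge M^{-5}L^{-1/d}$ with probability tending to one.
\item If also $M\ge K^{4m/K}$, there is a family of at most $2^{(1+o(1))\Phi}$ subspaces of dimension $K$ for which $\sigma(\S,\mV)=0$ for every sign matrix.
\end{enumerate}
\end{corollary}

\textbf{Proof.} For the first part, apply Theorem~\ref{th:main} with $\varepsilon/4$ and $\delta=M^{-5}L^{-1/d}\ge M^{-5}2^{-(1-\varepsilon)K}$. The failure probability is at most $M^{-d}+K^{-\varepsilon m/4}+2^{-m+K^{1-c}}$. The second part follows from Theorem~\ref{th:fail}, since $\Phi\ge K$ and $\log(mM)=o(K)$. \eop

By Theorem~\ref{th:stab}, the stability bound in the first part is optimal up to a power of $M$ whenever $m<M$.

\section{Conclusions}

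We determined, to first order in $\log L$, how many arbitrary subspaces can be sampled with $m$ sign patterns, in the regime $K\to\infty$, $M\ge K^{4m/K}$ and $\log M=K^{o(1)}$. Each channel beyond the first $K-1$ multiplies this number by about $2^K$, until there are about $\frac12\log_2K$ such channels. After that point, the number is $K^{(1/2+o(1))m}$. Random signs attain the limit without knowledge of the subspaces.

For the sampler of \cite{MET}, with $N$ large and $4N<M\le(4N)^{3/2-\varepsilon}$, an additive logarithmic number of channels is necessary for the rank condition on $\S$. The same number, plus at most two, suffices for that condition and for uniqueness in any fixed orthonormal basis.

Several limitations remain. The upper bounds are asymptotic in $K$ and do not come with an efficient recovery algorithm. The powers of $M$ in the stability bounds have not been optimized. Finally, Theorem~\ref{th:stab} concerns general families of subspaces, so it leaves room for better stability from patterns designed specifically for the DFT.

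\end{document}
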